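# How Many Offspring Can a Gray-Box Crossover Explore?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partition Crossover and its successors return a child that is at least as good as every member of a large set of offspring. This set depends on the parents and on the variable interactions, but not on the values of the subfunctions. We determine how large it can be in the worst case for a deterministic polynomial-time operator, up to an absolute constant in the exponent and assuming NP ⊄ P/poly. Suppose that the parents differ in $n$ variables, each subfunction has at most $k$ variables, and each variable occurs in at most $r$ subfunctions, where $k,r\ge2$ are fixed. The answer is $2^{\Theta(n\log k/k)}$ for $r=2$ and $2^{\Theta(n/(rk))}$ for $r\ge3$. The first value is attained by weighted matching and the second by a greedy independent set. The limits hold already for quadratic objective functions.

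**KEYWORDS:** Partition Crossover, Gray-box optimization, exponential neighborhoods, hypergraph containers

## 1 INTRODUCTION

A Gray-Box optimizer knows which variables appear in each subfunction of the objective. Recombination can use this information to compare many children without listing them. Partition Crossover (PX) [18] makes an independent decision in every connected component of the recombination graph. Chicano, Ochoa, Whitley and Tinós [5] extended it to Articulation Points Partition Crossover (APX), and measured the gain by the number $E(x,y)$ of implicitly explored solutions. Dynastic Potential Crossover (DPX) [6] goes further by dynamic programming on a clique tree.

We ask how far this sequence of improvements can continue. Table 1 gives the worst-case answer. In particular, for quadratic functions on recombination graphs of maximum degree $d$, no polynomial-time operator can guarantee more than $2^{O(n/d)}$ explored children unless NP ⊆ P/poly.

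**Table 1: Best worst-case exponent in polynomial time. The upper bounds assume NP ⊄ P/poly. All hidden constants are absolute.**

| Occurrences per variable | $\log_2E(x,y)$ | Attained by |
|---|---|---|
| $r=1$ | $n$ | optimizing each subfunction |
| $r=2$ | $\Theta(n\log k/k)$ | weighted matching |
| $r\ge3$ | $\Theta(n/(rk))$ | greedy independent set |

The closest earlier hardness results concern the set of all children. Optimal recombination is NP-hard [10], and large treewidth makes exact optimization hard under standard assumptions [4, 8]. Bounds on induced forests and fragmented sets [12] restrict operators that fix some variables and solve the remainder. None of these results bounds the size of an arbitrary explored set. Deineko and Woeginger [7] studied the size of efficiently searchable neighborhoods for permutation problems.

Combining treewidth hardness with the Sauer–Shelah lemma gives an upper bound with an extra logarithm in the exponent. The case $r=2$ shows that an operator can actually gain this logarithm. Our main contribution is to prove that it is lost as soon as $r=3$.

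Section 2 defines the model and collects tools. Section 3 gives the two operators, Section 4 proves that they are optimal, and Section 5 concludes.

## 2 BACKGROUND

### 2.1 Explored Solutions

Let $f=\sum_l f_l$ be a function to maximize, with each $f_l$ given by a table of integers. The *scope* of $f_l$ is its set of variables. We substitute the values shared by the parents $x$ and $y$, so that children are strings in $\{0,1\}^n$. The list of scopes is a *$(k,r)$-structure* if each scope has at most $k$ variables and each variable lies in at most $r$ scopes.

An *operator* is a deterministic algorithm that receives the structure, the tables and the parents, and returns a child. For a given structure and parents, it *explores* $z$ if its output is at least as good as $z$ for every choice of tables. We write $E(x,y)$ for the number of explored children. The solutions counted in the analyses of PX, APX and DPX are explored in this sense when these operators use the co-occurrence graph.

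### 2.2 Tools

Logarithms and entropies $H(\cdot)$ are binary. We identify a string with its set of ones. A *trace* of $S\subseteq\{0,1\}^n$ on a set $P$ of variables is the restriction to $P$ of a member of $S$. The set $P$ is *shattered* if all $2^{|P|}$ strings are traces. Besides standard concentration inequalities, we use four results.

- **Pajor's form of the Sauer–Shelah lemma [15].** A set $S$ shatters at least $|S|$ sets.
- **Separator theorem [2].** A graph on $s$ vertices with no $K_\tau$ minor has at most $\tau^{3/2}\sqrt s$ vertices whose removal leaves components of size at most $2s/3$.
- **Marton's inequality [13].** A distribution $\nu$ and a product distribution $\pi$ on $s$ coordinates have a coupling in which the expected number of differing coordinates is at most $\sqrt{s\,\mathrm{KL}(\nu\|\pi)}$.
- **Container theorem [3, Theorem B].** Let $\mathcal F$ be a nonempty family of subsets of $V$, closed under taking subsets, and let $0<p\le\delta<1$. There are *containers* $C\subseteq V$, indexed by subsets of $V$ of size at most $p|V|/\delta$, such that each member of $\mathcal F$ lies in a container. Every container satisfies $\Pr[C_p\in\mathcal F]\ge(1-p)^{\delta|C|}$, where $C_p$ retains each element of $C$ independently with probability $p$.

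## 3 EXPLORING INDEPENDENT FLIPS

Call a set $A$ of variables *independent* if no two of them share a scope. For such a set,

$$f(x\oplus1_A)-f(x)=\sum_{e\in A}\bigl(f(x\oplus1_e)-f(x)\bigr).\tag{1}$$

Combining independent moves, and selecting them by matching, are established ideas in neighborhood search [1].

**Lemma 3.1.** *There is a polynomial-time operator with $E(x,y)\ge2^{n/(rk)}$ on every $(k,r)$-structure. For $r=2$ there is one with $E(x,y)\ge(2k)^{\lfloor n/(4k)\rfloor}$.*

*Proof.* Greedy selection finds an independent set of size at least $n/(rk)$. By (1), flipping its variables of positive gain is optimal among all its subsets.

If $r=2$, regard scopes as vertices and variables as edges, adding private endpoints where needed. Independent sets are now matchings. By (1), a maximum weight matching [9] gives the best of all of them. We can choose $j=\lfloor n/(4k)\rfloor$ disjoint edges in sequence with at least $n/2$ options at each step. Hence there are at least $(n/2)^j/j!\ge(2k)^j$ matchings. □

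## 4 EXPLORED SETS ANALYSIS

We construct structures on which every large set of children encodes the Maximum Independent Set problem.

### 4.1 Sparse Structures

Fix $\rho\in\{2,3\}$ and $D\ge2$, and let $M$ be a sufficiently large multiple of 6. We consider hypergraphs of maximum degree at most $D$. Their vertices are called *sites* and are divided into parts $V_1,\dots,V_\rho$. Their edges are the *variables*, and each has one site in each part. We identify a hypergraph $B$ with its set of variables, and write $B[W]$ for the variables whose sites all lie in $W$.

Let $g=\lfloor\log\log M\rfloor$. We call $B$ *sparse* if it has at most $4M$ sites and its site–variable incidence graph satisfies two conditions:

- there is no cycle of length at most $g$;
- every subgraph with $s\le M^{0.995}$ nodes has at most $(1+1/g)s$ edges.

In particular, two variables share at most one site. Both conditions survive deleting variables. They also survive *splitting* a site into several sites that share out its variables.

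**Lemma 4.1.** *There is a sparse hypergraph $B_M$ with $M$ sites and $(1-o(1))DM/\rho$ variables.*

*Proof.* Take $M/\rho$ sites per part and $DM/\rho$ variables. Independently in each part, distribute the variables uniformly at random, $D$ to a site. Any $t=o(M)$ given incidences occur with probability at most $(6/M)^t$.

Let $s\le M^{0.995}$ and $t=\lfloor(1+1/g)s\rfloor+1$. The expected number of subgraphs with $s$ nodes and $t$ edges is at most

$$(3DM/s)^s(3s)^t(6/M)^t\le\bigl(O(D)\,M^{-0.005/g}\bigr)^s.$$

These terms sum to $o(1)$. The expected number of cycles of length at most $g$ is at most $g(6D)^g=o(M)$. Delete one variable from each such cycle. □

A *local constraint* is a condition on two variables that share a site. Put $q=\lfloor M^{1/200}\rfloor$.

We call $S\subseteq\{0,1\}^B$ *universal* if there are literals $\xi_1,\dots,\xi_q$ and sets of local constraints $\Psi_0$ and $\Psi_{ij}$ with the following properties. For every graph $Q$ on $\{1,\dots,q\}$, let $\Psi_Q=\Psi_0\cup\bigcup_{ij\in Q}\Psi_{ij}$. Then:

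- on every string satisfying $\Psi_Q$, the vector $\xi$ is an independent set of $Q$;
- every independent set of $Q$ arises from a member of $S$ satisfying $\Psi_Q$.

A non-universal set remains non-universal when we pass to a subset, take traces, complement variables or split sites.

### 4.2 Wirings

We certify universality with the following object. Let $\kappa$ be a sufficiently large constant depending only on $D$. A *wiring* of $S$ has $m\ge1$ *blocks* and at least $200m$ *junctions*, subject to three conditions.

1. Blocks and junctions are pairwise edge-disjoint subtrees of the incidence graph, each with at most $\kappa$ nodes. Blocks are node-disjoint. Each junction is *attached* to three distinct blocks, and meets each of them.
2. Each block has a *bit* $b_i$, which is a literal of some variable. For each of its blocks, a junction has a *terminal*, equal to $b_i$ or $1-b_i$. A *request* is a condition $\lambda+\lambda'\le1$ or $\lambda+\lambda'=1$ on two terminals of one junction. A *program* is a set of requests with at most one per junction.
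3. There is a fixed set of local constraints, and a further set for each request. For any program, let $\Psi$ be the union of the fixed set and the sets of its requests. Every string satisfying $\Psi$ has bits that solve the program. Every solution of the program is the bit vector of a member of $S$ satisfying $\Psi$.

**Lemma 4.2.** *If $B$ is sparse and $S$ has a wiring, then $S$ is universal.*

*Proof.* In this proof, constants may depend on $D$. Each block meets $O(1)$ junctions. By the girth condition, two junctions share at most one block.

Suppose that $t$ junctions are each attached to at least two of $s=O(M^{0.99})$ given blocks. The union of these trees has at most $\kappa(s+t)=O(s)$ nodes, and at least $t-s$ more edges than nodes. Sparsity gives $t-s\le\kappa(s+t)/g$, so

$$t\le2s.\tag{2}$$

Thus $m\ge M^{0.99}$. Also $m=O(M)$, so (2) applies to any $O(m^{0.99})$ blocks.

*Step 1: two colors.* Color the blocks red or blue at random. Each junction selects a random pair of its blocks, and this pair becomes a *link* if all three blocks have the same color.

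A block attached to $d$ junctions has $\mathrm{Bin}(d,1/6)$ links. Call it *deficient* if it has fewer than $d/12$. By Chebyshev's inequality this has probability at most $20/d$. The deficient blocks therefore have at most $20m$ attachments in expectation.

Call a component of the link graph *small* if it has fewer than $m^{0.9}$ blocks. By (2), small components contain at most $2m$ links in total. Their non-deficient blocks thus have at most $48m$ attachments.

In expectation, at least $75m$ junctions have two red blocks and one blue block. We can therefore fix an outcome in which at least $7m$ such junctions avoid all small components. Call these junctions *useful*.

*Step 2: regions.* By repeatedly cutting subtrees off a spanning tree, partition the other components into connected *regions*. Red regions have between $m^{0.9}$ and $O(m^{0.9})$ blocks. Blue regions have between $m^{0.5}$ and $O(m^{0.5})$ blocks.

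Request $\lambda+\lambda'=1$ along a spanning tree of links in each region. Each region now has one free bit, and each terminal at the region is a literal of that bit. The *type* of a useful junction is its triple of such literals. There are $O(m^{0.7})$ types. Discard the useful junctions whose type is unique.

Let $G$ be the graph on the at most $m^{0.1}$ red regions in which two regions are adjacent if at least $m^{0.75}$ remaining useful junctions are attached to both.

*Step 3: a clique minor.* We claim that $G$ has a $K_\tau$ minor, where $\tau=\lfloor m^{0.015}\rfloor\ge q^2$. Otherwise, apply the separator theorem recursively until all components have at most $m^{0.09}$ regions. There are $O(\log m)$ rounds, each using at most $m^{0.01}$ separators of size at most $m^{0.0725}$. So $o(m^{0.1})$ regions are removed.

Only $o(m)$ useful junctions were discarded, touch a removed region, or join distinct non-adjacent red regions. Each of the others has both red blocks in one remaining component. By (2) there are at most $2m$ of these, which contradicts the total of $7m$.

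*Step 4: encoding.* Each edge of $G$ has junctions at $\Omega(m^{0.25})$ blue regions, and $G$ has at most $m^{0.2}$ edges. We can thus give every edge a private blue region and two junctions of the same type $(\lambda,\lambda',\mu)$, where $\mu$ belongs to that blue region.

On this edge we can impose $\lambda+\lambda'\le1$ or $\lambda\ne\lambda'$. We can also impose $\lambda=\lambda'$, by requesting $\lambda+\mu=1$ at one junction and $\lambda'+\mu=1$ at the other.

Identify the bits within each branch set of the minor. This leaves $\tau$ free bits. Any two can be made equal, made unequal, or subjected to one prescribed clause $\lambda+\lambda'\le1$. Use $q$ of them as $\xi_1,\dots,\xi_q$, and reserve two more for each pair $ij$. If $ij\in Q$, impose the clause on the two reserved bits, and tie them to $\xi_i$ and $\xi_j$ so that it reads $\xi_i+\xi_j\le1$. No junction is used twice, so condition 3 gives universality. □

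**Lemma 4.3.** *Let $B$ be sparse, let $W$ be a nonempty set of sites, and let $P\subseteq B[W]$ with $|P|\ge602|W|$. Fix a part $V_j$, and let $a(e)$ be the site of $e$ in $V_j$. Suppose that for some $z^*$ all strings*

$$(z^*_e\oplus b_{a(e)})_{e\in P},\qquad b\in\{0,1\}^{V_j},$$

*are traces of $S$. Then $S$ is universal.*

*Proof.* Each site of $V_j$ that meets $P$ forms a block with its variables in $P$. The fixed constraints make $z_e\oplus z_e^*$ constant on the block. This value is its bit and its terminal.

At each site of one other part, group the variables of $P$ into triples, leaving at most two over. Each triple, with that site, is a junction. A request is a local constraint on two variables of the triple. There are at most $|W|$ blocks and at least $(|P|-2|W|)/3\ge200|W|$ junctions, so Lemma 4.2 applies. □

In particular, a non-universal $S$ shatters at most $602|W|$ variables of $B[W]$. If $B$ has maximum degree at most $K$, Pajor's lemma shows that

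$$S\text{ has at most }2^{h|W|}\text{ traces on }B[W],\qquad h=602\log(3K).\tag{3}$$

This suffices for $\rho=2$. For $\rho=3$ we must remove the logarithm, and shattered sets alone cannot do so. Indeed, $B_M$ has $D^{\Omega(M)}$ matchings, and they shatter no pair of variables that share a site.

The next lemma lets us build wirings from approximate traces. The *defect* of a string on $\Gamma\subseteq B$ is the least number of sites whose deletion, together with their variables, leaves a trace of $S$.

**Lemma 4.4.** *Let $\Gamma\subseteq B[W]$, $|W|\le2v$ and $0<\varepsilon<1$. Let $z^b$, for $b\in\{0,1\}^I$, be strings on $\Gamma$, at least half of which have defect at most $\varepsilon v$. Consider a property that a uniformly random subset of $I$ fails with probability less than $\frac12(6/\varepsilon)^{-\varepsilon v}$.*

*Then there are a set $T\subseteq I$ with this property and a set $R$ of at most $\varepsilon v$ sites such that every assignment on $T$ extends to some $b$ for which $z^b$ is a trace after deleting $R$.*

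*Proof.* There are at most $(6/\varepsilon)^{\varepsilon v}$ choices of $R$. One of them works for at least a fraction $\frac12(6/\varepsilon)^{-\varepsilon v}$ of the vectors $b$. By Pajor's lemma, these vectors shatter at least that fraction of the subsets of $I$. One shattered set has the property. □

### 4.3 Finding a Cluster

In this subsection and the next, $\rho=3$ and $B$ is sparse with $N=4M$ sites. It has maximum degree at most $K$, and $KN/8\le|B|\le KN/3$. We assume $K_0\le K\le D$, where $K_0$ is a sufficiently large absolute constant. Put $w=1/\lfloor K^{1/20}\rfloor$, so that $h=O(\log(1/w))$. Hidden constants are now absolute, and $o(1)$ refers to $M\to\infty$.

The next proof uses the conditioning method of [14, 17]. It makes each variable approximately a function of independent labels on its sites, as in Aldous–Hoover representations.

**Lemma 4.5.** *A nonempty non-universal set $S$ has at least $2^{-5hwN}|S|$ members within Hamming distance $40w|B|$ of one string.*

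*Proof.* Put $t=w^{-5}$, $v=w^6N$ and $L=w^{12}K\ge w^{-8}$. Assign the sites independently to disjoint layers. A site enters $U_0$ with probability $w$, enters each of $U_1,\dots,U_{2t+1}$ with probability $w^6$, and otherwise stays unassigned.

Let $X$ be uniform on $S$. Entropies are taken with the layers fixed. For $a\notin U_0$, let $Y_a$ be the restriction of $X$ to the variables consisting of $a$ and two sites of $U_0$. Define

$$Z_i=(X_{B[U_0]},Y_{U_1},\dots,Y_{U_{i-1}}),\qquad s_i=\mathbb E\sum_{a\in U_i}H(Y_a\mid Z_i).$$

*Step 1: nearly independent labels.* We have

$$s_{i+1}=\mathbb E\sum_{a\in U_i}H(Y_a\mid Z_i,Y_{U_i\setminus a})\le\mathbb E\,H(Y_{U_i}\mid Z_i)\le s_i.$$

The equality follows by moving $a$ between $U_i$ and $U_{i+1}$, which preserves probabilities. By (3), $ts_{t+1}\le\mathbb E\,H(Z_{t+1})\le2hwN$, so $s_{t+1}\le2hv$. Hence some $i\in\{t+1,\dots,2t\}$ has $s_i-s_{i+1}\le2hv/t$. Writing $U=U_i$ and $Z=Z_i$, we get

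$$\mathbb E\Bigl[\sum_{a\in U}H(Y_a\mid Z)-H(Y_U\mid Z)\Bigr]\le2hw^5v.\tag{4}$$

*Step 2: decoding.* For $e\in B[U]$, let $\varphi_e$ be the most likely value of $X_e$ given $Z$ and $(Y_a)_{a\in e}$. Define it arbitrarily on data of probability zero.

These data determine $X$ on $B[U_0\cup e]\setminus\{e\}$, because no other variable contains two sites of $e$. The error probability is at most the conditional entropy of $X_e$ given that restriction. Moreover, $U_0\cup e$ given $e\subseteq U$ has the same law as $U_0$ given $e\subseteq U_0$. The expected number of errors is therefore at most

$$w^{15}\,\mathbb E\sum_{e\in B[U_0]}H(X_e\mid X_{B[U_0]\setminus\{e\}})\le w^{15}\,\mathbb E\,H(X_{B[U_0]})\le hw^{10}v.\tag{5}$$

*Step 3: two samples are close.* Let $X'$ be a conditionally independent copy of $X$, given the layers and $Z$. We claim that

$$\mathbb E\,\mathrm{dist}(X,X')\le10w|B|.\tag{6}$$

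Suppose not. The law of $(X,X')$ depends only on $U_0,\dots,U_{i-1}$, and these layers touch at most $9w|B|$ variables in expectation. Given them, each other variable enters $B[U]$ with probability at least $w^{18}$. So the expected distance on $B[U]$ is at least $w^{19}|B|$.

Let $\Gamma$ consist of the variables of $B[U]$ whose sites all have degree at most $3L$ in $B[U]$. Given $e\in B[U]$, the number of other such variables at a site of $e$ is binomial with mean at most $L$. By Chebyshev's inequality, $e\notin\Gamma$ with conditional probability at most $3/L\le w/2$. The expected distance on $\Gamma$ is thus at least $w^{19}|B|/2\ge wLv/16$.

Given the layers and $Z$, let $\pi$ be the product of the laws of $Y_a$, for $a\in U$. By (4), Marton's inequality and Cauchy–Schwarz, we can couple $\theta\sim\pi$ with $X$ so that $\theta$ and $Y_U$ differ at no more than $\sqrt{2hw^5}\,v$ sites in expectation. Put $\varepsilon=w^{2.4}$. Together with (5), this shows that the string $\varphi(\theta)$ on $\Gamma$ has expected defect at most $\varepsilon v$. Its expected distance from $X_\Gamma$ is at most $3L\varepsilon v$.

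Two independent samples of $\pi$ therefore decode to strings at expected distance at least $wLv/16-6L\varepsilon v\ge wLv/20$. Pass from one sample to the other one part at a time. It follows that for some $j$, resampling $\theta$ only on $I=U\cap V_j$ gives $\theta'$ for which

$$P=\{e\in\Gamma:\varphi_e(\theta)\ne\varphi_e(\theta')\}\quad\text{satisfies}\quad\mathbb E|P|\ge wLv/60.$$

For $b\in\{0,1\}^I$, let $z^b$ be the decoded string that uses $\theta'_a$ where $b_a=1$ and $\theta_a$ elsewhere. Each such mixture has law $\pi$, and

$$z^b_e=\varphi_e(\theta)\oplus b_{a(e)}\qquad(e\in P).\tag{7}$$

We have $|P|\le L|U|$, and $\Pr[|U|>2v]$ is exponentially small. Hence $|U|\le2v$ and $|P|\ge wLv/120$ hold together with probability at least $w/240-o(1)$. The mean defect of the $z^b$ exceeds $300\varepsilon v/w$ with probability at most $w/300$. Fix an outcome in which the first event holds and the second does not. Then at least half of the $z^b$ have defect at most $\varepsilon'v$, where $\varepsilon'=600w^{1.4}$.

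By Hoeffding's inequality, a random $T\subseteq I$ meets fewer than $|P|/4$ variables of $P$ with probability at most

$$\exp(-|P|/(24L))\le\exp(-wv/2880).$$

For small $w$, Lemma 4.4 applies with $\varepsilon'$ and gives $T$ and $R$. The number of variables of $P$ that meet $T$ and avoid $R$ is at least

$$|P|/4-3L\varepsilon'v\ge wLv/500\ge602|U|.$$

By (7) and Lemma 4.3, $S$ is universal. This contradiction proves (6).

*Step 4: the cluster.* By (3), with probability $1-o(1)$ the variable $Z$ has at most $2^{4hwN}$ possible values. Let $S'$ consist of the members of $S$ with the same value of $Z$ as $X'$. With probability at least $3/4-o(1)$, we have $|S'|\ge2^{-4hwN-2}|S|$. By (6), with probability at least $1/2$ the mean distance from $X'$ to $S'$ is at most $20w|B|$. Fix an outcome with both properties, and take the closer half of $S'$. □

### 4.4 Halving the Number of Variables

**Lemma 4.6.** *A nonempty non-universal set $S$ has a subset of size at least $2^{-NK^{-1/200}}|S|$ on which at least half of the variables are constant.*

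*Proof.* We choose absolute constants in this order: $\ell=10^{15}$, then $\Delta$ large, $\varepsilon$ small, $\Lambda$ large, and finally $K_0$ large. Put

$$\sigma=w^{1/6},\qquad v=\sigma N,\qquad p_0=\Delta\sigma/K,\qquad p=\Lambda p_0.$$

Pass to the cluster of Lemma 4.5, and complement variables so that its center is zero. A site is *heavy* for a member if it meets more than $\sigma^3K$ of that member's ones. Each member has at most $40\sigma^3N$ heavy sites. Keep the members with the most common heavy set, which loses a factor $2^{O(\sigma N)}$. Let $B'$ consist of the variables avoiding this set. Then $|B\setminus B'|\le40\sigma^3KN\le|B|/4$.

Let $\mathcal F$ consist of the subsets of $B'$ contained in a remaining member. Apply the container theorem with $p$ and $\delta=1/\Lambda$. There are $2^{O(\sigma N\log K)}$ containers.

If all containers have size at most $|B|/4$, keep the members whose ones in $B'$ lie in the most popular container. At least half of the variables are then zero. Since $\sigma=\Theta(K^{-1/120})$, the total loss is within the stated bound.

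It remains to show that a container $C$ with $|C|>|B|/4$ yields a wiring. For such a container, $\Delta v/32\le p_0|C|\le\Delta v/3$.

Let $W$ contain each site independently with probability $\sigma$. Let $\Gamma$ contain each variable of $C[W]$ independently with probability $\Delta/(\sigma^2K)$. With probability $1-o(1)$ we have $|W|\le2v$, and then every matching of $\Gamma$ has size at most $v$. Although $\Gamma$ has large average degree, each of its matchings looks like part of a sparse random set:

$$\Pr[A\subseteq\Gamma]=p_0^{|A|}\qquad\text{for every matching }A\subseteq C.\tag{8}$$

*Step 1: the ones of a matching.* Call a matching $A\subseteq C$ of size at most $v$ *bad* if $|A\setminus F|>\varepsilon v$ for all $F\in\mathcal F$. We exclude bad matchings by the minimum fragment argument of Park and Pham [16].

For $F\in\mathcal F$ with $F\subseteq C$, and for each bad $A$, choose a smallest set of the form $J=A'\setminus F$, where $A'\subseteq A\cup F$ is bad. This *fragment* is contained in $A$ and has more than $\varepsilon v$ elements. Let $\mathrm{wt}(F)$ be the sum of $p_0^{|J|}$ over the distinct fragments for $F$.

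By minimality, $J$ is contained in every bad subset of $F\cup J$, and there is at least one such subset. So each union $F\cup J$ arises from at most $2^v$ pairs $(F,J)$. Also,

$$\Pr[C_p=F]\,p_0^{|J|}\le\Lambda^{-\varepsilon v}\Pr[C_p=F\cup J].$$

Summing gives $\sum_F\Pr[C_p=F]\,\mathrm{wt}(F)\le2^v\Lambda^{-\varepsilon v}$. The container theorem gives $\Pr[C_p\in\mathcal F]\ge\exp(-2p_0|C|)\ge\exp(-\Delta v)$. Thus some $F$ has

$$\mathrm{wt}(F)\le\bigl(2\exp(\Delta)\Lambda^{-\varepsilon}\bigr)^v=o(1).$$

By (8), with probability $1-o(1)$ the set $\Gamma$ contains no fragment for this $F$, and hence no bad matching.

*Step 2: the zeros of a matching.* For each matching $A\subseteq C$ of size at most $v$ that is not bad, fix a remaining member $z^A$ with $|A\setminus z^A|\le\varepsilon v$.

Condition on $A\subseteq\Gamma$ and on a set $W$ with $|W|\le2v$. The string $z^A$ has at most $2\sigma^3Kv$ ones in $C[W]$. Its number of ones in $\Gamma\setminus A$ is therefore binomial with mean at most $2\sigma\Delta v$. This number exceeds $\varepsilon v$ with probability at most $(6\sigma\Delta/\varepsilon)^{\varepsilon v}$.

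We have $\sum_Ap_0^{|A|}\le\exp(\Delta v)$, and $\sigma$ is small. By (8), the union bound over $A$ is $o(1)$. So with probability $1-o(1)$,

$$\text{every matching of }\Gamma\text{, as a string on }\Gamma\text{, has defect at most }2\varepsilon v.\tag{9}$$

*Step 3: blocks and junctions.* Let $\Gamma_1$ consist of the variables of $\Gamma$ whose sites all have degree at most $3\Delta$ in $\Gamma$. As in Lemma 4.5, Chebyshev's inequality gives $\mathbb E|\Gamma_1|\ge(1-3/\Delta)p_0|C|\ge\Delta v/40$. Since $|\Gamma_1|\le\Delta|W|$, we have $|\Gamma_1|\ge\Delta v/80$ with probability at least $1/160-o(1)$. Fix such an outcome that also satisfies (9) and $|W|\le2v$.

Repeatedly delete sites of degree less than $\Delta/320$ from $\Gamma_1$. At least $\Delta v/160$ variables remain, and the rest of this step uses only these.

Mark each site *inner* or *outer* at random. An *arm* is a variable with exactly one inner site. An inner site is *rich* if it lies in at least $\Delta/2560$ arms. By Chebyshev's inequality, a variable has three rich sites with probability at least $1/8-O(1/\Delta)$. Fix a marking with at least $\Delta v/1600$ such variables.

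Among these variables, take a maximal family of site-disjoint *paths*. A path is a sequence of $\ell$ variables in which consecutive variables share a site and all other pairs are disjoint. There are at most $v/\ell$ paths.

By the girth condition, any nonempty subhypergraph of minimum degree at least two contains a path. So the variables with three rich sites that avoid the chosen paths can be removed by repeatedly deleting a site of degree at most one. There are thus at most $2v$ of them. It follows that the paths cover at least $(\Delta v/1600-2v)/(3\Delta)\ge v/5000$ sites.

A *port* is a site lying in exactly one path variable. Of the $2\ell+1$ sites of a path, $\ell+2$ are ports. This is where we need three sites per variable. There are at least $v/10^4$ ports, and hence at least $\Delta v/(2560\cdot10^4)$ arms at ports.

While more than $2v$ of these arms remain, some outer site lies in three of them. Make that site, the three arms and their ports into a junction. Then discard the at most $21\Delta$ arms that meet any of the seven sites of the three arms. This produces at least $v/10^9$ junctions. By the girth condition, each is attached to three distinct paths.

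*Step 4: the wiring.* Give each path a bit, equal to the value of its first variable, and let the values alternate along the path. For an arm $\alpha$ of a junction, let the terminal $\lambda_\alpha$ be the negation of the path variable at its port.

Give $\alpha$ also a control bit. Set $\alpha$ to one exactly when $\lambda_\alpha=1$ and its control bit is the only nonzero control bit of its junction. Set all other variables of $\Gamma$ to zero. Every choice of the at most $2v$ path and control bits gives a matching, so (9) applies.

A junction involves three path bits and three control bits. A random set $T$ of bits contains all six with probability $1/64$. Each bit affects at most $\ell+2$ junctions. By McDiarmid's inequality, $T$ contains all six bits of at least $v/(128\cdot10^9)$ junctions, except with probability $\exp(-\Omega(v/\ell^2))$. For small $\varepsilon$, Lemma 4.4 gives such a $T$ and a set $R$ of at most $2\varepsilon v$ sites.

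Keep as blocks the paths that avoid $R$ and have their bit in $T$. Keep a junction if its six bits are in $T$ and its arms and paths avoid $R$. Each site of $R$ destroys at most $\ell+2$ junctions. Thus at least $v/10^{12}\ge200v/\ell$ junctions remain.

The fixed constraints say that consecutive variables of a block differ. A request on $\lambda_\alpha,\lambda_{\alpha'}$ is enforced by three local constraints. Two of them make each arm differ from the path variable at its port. The third is $z_\alpha+z_{\alpha'}\le1$ or $z_\alpha+z_{\alpha'}=1$, as requested. Together with the fixed constraints, these imply the request.

Conversely, take a solution of a program. Set the control bit of each requested arm to its terminal value, and set the other control bits to zero. The resulting values satisfy all the constraints. By Lemma 4.4, some member of $S$ has these values on all kept blocks and junctions. So $S$ has a wiring, and Lemma 4.2 contradicts non-universality. □

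### 4.5 The Number of Explored Solutions

**Theorem 4.7.** *There is an absolute constant $c$ such that, for every $D\ge2$ and every sufficiently large multiple $M$ of 6, each non-universal set $S\subseteq\{0,1\}^{B_M}$ satisfies*

$$|S|\le2^{cM\log D}\quad\text{if }\rho=2,\qquad\qquad|S|\le2^{cM}\quad\text{if }\rho=3.$$

*Proof.* The first bound is (3). For the second, let $B$ be the set of variables that are not constant on $S$, and put $K=\lceil|B|/M\rceil\le D$.

If $K\ge K_0$, split each site into the fewest possible sites of degree at most $K$ in $B$. This gives at most $M+3|B|/K\le4M$ sites. Add isolated sites to reach $N=4M$. Then $KN/8\le|B|\le KN/4$, so Lemma 4.6 applies. It reduces $|B|$ by at least half, and decreases $\log|S|$ by at most $4M(|B|/M)^{-1/200}$.

Repeat until $K<K_0$. The losses are bounded by a geometric series with sum $O(M)$. The final set has at most $2^{K_0M}$ members. □

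**Theorem 4.8.** *There are absolute constants $c_1,c_2>0$ with the following property. Fix $k,r\ge2$. Let $\gamma=(\log k)/k$ if $r=2$, and $\gamma=1/(rk)$ if $r\ge3$.*

*(a) Some polynomial-time operator has $E(x,y)\ge2^{c_1\gamma n}$ on every $(k,r)$-structure with $n\ge4k$.*

*(b) Assume NP ⊄ P/poly. There is a sequence of $(k,r)$-structures, with complementary parents and $n\to\infty$, such that every polynomial-time operator has $E(x,y)\le2^{c_2\gamma n}$ on infinitely many of them. This holds even if the guarantee in the definition of exploring is required only for quadratic functions.*

*Proof.* Part (a) is Lemma 3.1. For (b), we build a structure on the variables of $B_M$.

If $r=2$, take $\rho=2$ and $D=k$. The variables at each site form a scope.

If $r\ge3$, take $\rho=3$ and $D=(\lfloor r/3\rfloor+1)\lfloor k/2\rfloor\ge rk/9$. Divide the variables at each site into $\lfloor r/3\rfloor+1$ groups of size at most $\lfloor k/2\rfloor$. Each pair of groups forms a scope, so each variable occurs $3\lfloor r/3\rfloor\le r$ times.

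In both cases $n\ge DM/4$, and any two variables that share a site also share a scope. Let $S_M$ be the set explored for the parents $0^n$ and $1^n$. If the bound fails for all large $M$, with $c_2=36c$, then Theorem 4.7 shows that $S_M$ is universal for all large $M$.

Given a graph $Q$ on $q$ vertices, choose $M$ with $\lfloor M^{1/200}\rfloor=q$. Take the structure, the literals and the constraint sets as polynomial-size advice. Define

$$f(z)=\sum_{i=1}^q\xi_i(z)-(q+1)\cdot\#\{\text{constraints of }\Psi_Q\text{ violated by }z\}.$$

This function is quadratic, and each term fits in a scope. Its maximum over all strings is the independence number of $Q$, and this maximum is attained in $S_M$. The value of the operator's output is therefore the independence number of $Q$. Hence NP ⊆ P/poly. □

For linear programming formulations, no complexity assumption is needed.

**Corollary 4.9.** *Let $S$ exceed the bound of Theorem 4.7. Extend each $z\in S$ by the products $z_ez_{e'}$ of variables that share a site. Every linear extended formulation of the convex hull of these vectors has at least $2^{M^{\Omega(1)}}$ inequalities.*

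*Proof.* The number of violated constraints of $\Psi_Q$ is a nonnegative affine function on this polytope. Its zero set is a face, which $\xi$ maps onto the independent set polytope of $Q$. For some $Q$ on $q$ vertices, that polytope needs $2^{\Omega(\sqrt q)}$ inequalities in every extended formulation [11]. □

## 5 CONCLUSIONS

Assuming NP ⊄ P/poly, we have determined the best worst-case exponent of a deterministic polynomial-time crossover up to an absolute constant. When variables can occur three or more times, no such operator improves on the exponent of a greedy independent set by more than a constant factor. When they occur at most twice, matching gains a factor of order $\log k$, and this gain is optimal.

These limits concern worst-case structures and guarantees that hold for all tables. They do not restrict the gains of APX or DPX on favorable graphs, or guarantees that depend on the fitness values. Our constants are also very large. Future work includes finding the exact exponent for small $k$ and $r$, and the corresponding limit for locally optimal parents in random NK Landscapes.
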